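# A Short Proof of the Guarantee for Compressive Estimation of MIMO-OFDM Channels with Deterministic Pilot Tones

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short, self-contained proof of the theorem of Shakeri and Bajwa on estimating compressible MIMO-OFDM channels from polynomially selected pilot tones and random training signs. The setting is theirs: a prime number of subcarriers, no more delay taps than subcarriers, and white (circular complex) Gaussian noise. The sparsity level in their hypotheses is taken to be at least one, and an example shows that the statement can fail as this level tends to zero. The proof rests on the observation that the hypotheses leave room to lose any power of a logarithm. A count of terms can then replace concentration of measure, and a few sup-norm inequalities can replace the recovery theory for restricted isometries. The argument also replaces their condition involving the number of transmit antennas by the weaker condition that this number not exceed the number of subcarriers.**

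***Index Terms*—Channel estimation, coherence, Dantzig selector, MIMO-OFDM systems**

## I. Introduction

A receiver in a multiple-input and multiple-output orthogonal frequency-division multiplexing (MIMO-OFDM) system learns the channel from known symbols sent on reserved subcarriers, called pilot tones. When most of the channel energy lies in a few angle-delay coefficients, compressed sensing allows a small random set of tones to be used [2]. In practice, however, the tones have to be fixed in advance.

Shakeri and Bajwa [1] take the tones to be the values of a polynomial modulo the number of subcarriers, and they transmit random signs on them. Their main theorem states that the resulting measurement matrix has the restricted isometry property (RIP) and that the Dantzig selector estimates compressible channels accurately. Its proof calls on four outside results: Gersgorin's theorem, Weyl's inequality [4], McDiarmid's inequality, and the recovery theorem of Candès and Tao [3, Theorem 1.3].

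The contribution of this paper is a simpler proof that quotes none of these results. The hypotheses in [1] contain a spare exponent $\epsilon_2>0$, and we spend half of it on absorbing logarithms. This has two effects. First, a crude count of terms in a moment is enough to control the random part of the Gram matrix. Second, the Gram matrix comes so close to the identity that the channel, with its small entries deleted, is feasible for the Dantzig selector. The error bound then follows in a few lines. The deterministic part of the Gram matrix still needs Weyl differencing, which we carry out in full. As by-products, the linear factor in the number of transmit antennas, noted as a drawback in [1], disappears, and the power of the logarithm in the error decreases.

Several ingredients come from earlier work. Polynomial selection of Fourier rows and its analysis by Weyl sums appear in [5], [6], and later in [7]. Our Lemma 3 is the classical argument of [4] for a prime modulus, and we claim no novelty for it. The splitting of the Gram matrix into two parts is taken from [1]. Inequality (6) below was used by Lounici [8] for exactly sparse vectors. Comparing the estimate with a modified signal that remains feasible goes back to the oracle inequalities of [3] and, under coherence assumptions, to Cai, Wang, and Xu [9]; see also [10] for nonsparse signals. Finally, our moment count is a crude substitute for Bonami's inequality [11].

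*Notational Convention:* The largest magnitude of an entry of a matrix is $\|\cdot\|_{\max}$, and the Frobenius norm is $\|\cdot\|_F$. The vector $\mathbf v_J$ agrees with $\mathbf v$ on $J$ and vanishes elsewhere, and $v_{(n)}$ is the $n$-th largest entry of $\mathbf v$ in magnitude. Logarithms are natural. We fix an integer $R\ge2$ and numbers $0<\epsilon_2<\epsilon_1<1$. We write $A\lesssim B$ if $A\le CB$ for a constant $C$ that depends only on $R,\epsilon_1,\epsilon_2$.

## II. System Model

We work with the discrete model derived in [1]. There are $N_T$ transmit antennas, $N_R$ receive antennas, a prime number $N_0$ of subcarriers, and $L$ delay taps, where $2\le L\le N_0$. (The upper bound is implicit in [1]; without it, two columns of the measurement matrix coincide.) Put

$$D\triangleq N_TL,\qquad P\triangleq N_RN_TL,\qquad \sigma^2\triangleq N_T/\epsilon_{tr},\qquad \omega\triangleq e^{j2\pi/N_0},$$

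where $\epsilon_{tr}$ is the training energy. When the training vectors $\widetilde{\mathbf x}_{n_p}\in\mathbb R^{N_T}$ are sent on tones $n_1,\dots,n_{N_{tr}}$, the receiver observes

$$\mathbf Y=\sigma^{-1}\mathbf X\mathbf H_v+\mathbf Z. \tag{1}$$

Here $\mathbf H_v\in\mathbb C^{D\times N_R}$ holds the channel coefficients. The noise $\mathbf Z$ is independent of $\mathbf X$ and has independent circular complex Gaussian entries of unit variance. The columns of $\mathbf X$ are indexed by pairs $(i,k)$ with $1\le i\le N_T$ and $0\le k<L$, and

$$\mathbf X\big(p,(i,k)\big)=\omega^{-n_pk}\sum_{b=1}^{N_T}\widetilde x^{\,b}_{n_p}\,\overline{\mathbf A_T(b,i)}, \tag{2}$$

where $\mathbf A_T$ is the unitary Fourier matrix, whose entries have magnitude $N_T^{-1/2}$.

**Definition 1** ($s$-compressible channel)**.** Let $r>0$ and $0<s\le1$. The channel is $s$-compressible if every column $\mathbf h$ of $\mathbf H_v$ satisfies

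$$|h_{(n)}|\le r\,n^{-1/s},\qquad n=1,\dots,D. \tag{3}$$

## III. Compressive Channel Estimation

Given data $\mathbf y$ and a threshold $\tau>0$, the Dantzig selector is any

$$\widehat{\mathbf h}\in\operatorname*{argmin}_{\mathbf v\in\mathbb C^D}\|\mathbf v\|_1\quad\text{subject to}\quad\|\mathbf X^H(\mathbf y-\mathbf X\mathbf v)\|_\infty\le\tau. \tag{4}$$

Fix $a\ge0$. The channel estimate $\widehat{\mathbf H}_v$ is obtained by applying (4) to each column of $\sigma\mathbf Y$ with $\tau=\sigma\sqrt{2(1+a)\log P}$. This is the estimator in [1, (27)], with its constraint multiplied by $\sigma^2$.

**Definition 2** (Restricted isometry property)**.** The matrix $\mathbf X$ is RIP$(2S,\delta)$ if every $\mathbf v$ with at most $2S$ nonzero entries satisfies

$$\big|\,\|\mathbf X\mathbf v\|_2^2-\|\mathbf v\|_2^2\,\big|\le\delta\|\mathbf v\|_2^2. \tag{5}$$

We do not assume unit-norm columns, since the column norms in (2) are random when $N_T>1$. Instead, we put $\mathbf G\triangleq\mathbf X^H\mathbf X$ and work with $\mu\triangleq\|\mathbf G-\mathbf I\|_{\max}$, which includes the diagonal. For every vector $\mathbf v$, the triangle inequality gives

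$$\|\mathbf G\mathbf v-\mathbf v\|_\infty\le\mu\|\mathbf v\|_1. \tag{6}$$

This is the only property of $\mathbf X$ needed for recovery.

**Lemma 1.** *Let $\mathbf y=\mathbf X\mathbf h+\mathbf z$, where $\mathbf h$ satisfies (3), and put $\rho\triangleq(20r/\tau)^s$. If*

$$\|\mathbf X^H\mathbf z\|_\infty\le0.9\,\tau\qquad\text{and}\qquad\mu\rho\log(eD)\le\tfrac14, \tag{7}$$

*then every solution of (4) satisfies $\|\widehat{\mathbf h}-\mathbf h\|_2^2\le36\rho\tau^2$.*

*Proof:* Put $\theta=\tau/20$, so that (3) reads $|h_{(n)}|\le\theta(\rho/n)^{1/s}$. The set $J=\{n:|h_n|>\theta\}$ then has at most $\rho$ elements. Write $\mathbf h=\mathbf h_J+\mathbf w$. Since $s\le1$, we have $|w_{(n)}|\le\theta\min\{1,\rho/n\}$, and so

$$\|\mathbf w\|_1\le\theta\rho\log(eD),\qquad\|\mathbf w\|_2^2\le\theta^2\int_0^\infty\min\{1,\rho/x\}^2\,dx=2\rho\theta^2. \tag{8}$$

By (6)–(8), $\|\mathbf G\mathbf w\|_\infty\le\theta+\mu\|\mathbf w\|_1\le0.1\tau$. As $\mathbf X^H(\mathbf y-\mathbf X\mathbf h_J)=\mathbf G\mathbf w+\mathbf X^H\mathbf z$, the vector $\mathbf h_J$ is feasible in (4).

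Now let $\mathbf v=\widehat{\mathbf h}-\mathbf h_J$. Feasibility of both vectors gives $\|\mathbf G\mathbf v\|_\infty\le2\tau$. Minimality of $\widehat{\mathbf h}$ gives

$$\|\mathbf v_{J^c}\|_1=\|\widehat{\mathbf h}\|_1-\|\widehat{\mathbf h}_J\|_1\le\|\mathbf h_J\|_1-\|\widehat{\mathbf h}_J\|_1\le\|\mathbf v_J\|_1,$$

and hence $\|\mathbf v\|_1\le2\rho\|\mathbf v\|_\infty$. Using (6) again,

$$\|\mathbf v\|_\infty\le2\tau+2\mu\rho\|\mathbf v\|_\infty\le2\tau+\tfrac12\|\mathbf v\|_\infty.$$

Thus $\|\mathbf v\|_\infty\le4\tau$ and $\|\mathbf v\|_2^2\le\|\mathbf v\|_1\|\mathbf v\|_\infty\le32\rho\tau^2$. With (8), this gives $\|\widehat{\mathbf h}-\mathbf h\|_2\le\|\mathbf v\|_2+\|\mathbf w\|_2\le6\tau\sqrt\rho$. ■

## IV. Pilot Tones and the Training Sequence

This section recalls the design in [1, Algorithm 1], which is used in the rest of the paper.

### A. Selection of Pilot Tones

Take an integer $M\ge1$ and an integer polynomial $Q(m)=\alpha_1m+\dots+\alpha_Rm^R$ with $N_0\nmid\alpha_R$. The tones $n_p$ are the distinct residues of $Q(1),\dots,Q(M)$ modulo $N_0$. Let $C_{n_p}$ be the number of times that $n_p$ occurs, and put

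$$C_{\max}\triangleq\max_pC_{n_p},\qquad K\triangleq\min\{M,N_0\}.$$

Call a set of at most $K$ consecutive integers a *block*. The set $\{1,\dots,M\}$ splits into at most $2M/K$ blocks. Since $N_0$ is prime, $Q$ takes each residue at most $R$ times on a block. Therefore

$$N_{tr}\le K,\qquad M/N_0\le C_{\max}\le2RM/K. \tag{9}$$

### B. Training Sequence Design

The training symbols are $\widetilde x^{\,b}_{n_p}=\sqrt{C_{n_p}/M}\;\xi_{p,b}$, where the $\xi_{p,b}$ are independent and uniform on $\{-1,1\}$.

## V. Main Result and Discussion

We first bound $\mu$, gaining the logarithmic factor that Lemma 1 asks for. Put

$$\gamma\triangleq\frac{\epsilon_1-\epsilon_2}{2^{R-1}},\qquad\beta\triangleq\frac{\epsilon_1-\epsilon_2/2}{2^{R-1}},\qquad M_1\triangleq N_0^{1/(R-\epsilon_1)},$$

and note that $\gamma<\beta<1/2$.

**Lemma 2.** *There is a constant $c_0=c_0(R,\epsilon_1,\epsilon_2)>0$ such that, if $N_T\le N_0$ and $M\ge M_1$, then with probability at least $1-N_0^{-2}$,*

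$$\mu\log(eD)\le\frac{1}{100\,c_0K^{\gamma}}. \tag{10}$$

*Proof:* The condition $M\ge M_1$ gives

$$2\le K\le N_0\le K^{R-\epsilon_1}. \tag{11}$$

By (2), the entry of $\mathbf G$ in position $\big((i,k),(i',k')\big)$ is

$$\sum_{p=1}^{N_{tr}}\frac{C_{n_p}}{M}\,\omega^{n_p(k-k')}\sum_{b,b'}\mathbf A_T(b,i)\,\overline{\mathbf A_T(b',i')}\;\xi_{p,b}\,\xi_{p,b'}=G_1+G_2, \tag{12}$$

where $G_1$ collects the terms with $b=b'$ and $G_2$ collects the rest. Since $\mathbf A_T$ is unitary, $G_1=0$ for $i\ne i'$, while for $i=i'$,

$$G_1=\frac1M\sum_{m=1}^M\omega^{(k-k')Q(m)}. \tag{13}$$

This equals $1$ when $k=k'$. For $k\ne k'$ we use the following estimate, which is proved directly after the present lemma.

**Lemma 3.** *For an integer polynomial $g$, let $U(g)$ be the maximum of $K^{-1}\big|\sum_{m\in B}\omega^{g(m)}\big|$ over all blocks $B$. If (11) holds and $f$ is an integer polynomial of degree $R$ whose leading coefficient is not divisible by $N_0$, then $U(f)\lesssim K^{-\beta}$.*

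As $0<|k-k'|<N_0$, Lemma 3 applies to $f=(k-k')Q$. Splitting (13) into blocks gives $|G_1|\le2U(f)\lesssim K^{-\beta}$.

We now turn to $G_2$. By (9), each of its coefficients has magnitude at most $2R/(KN_T)$. For an integer $q\ge1$, expand $|G_2|^{2q}=G_2^q\,\overline{G_2}^{\,q}$. Each term is specified by a sequence of $2q$ tone indices and a sequence of $4q$ antenna indices. A term has mean zero if some antenna index occurs exactly once. Because $b\ne b'$ in every factor, it also has mean zero if some tone index occurs exactly once.

The remaining terms use at most $q$ tones and at most $2q$ antennas. Choosing first a list of the values used, and then a member of the list for each position, we count at most $K^qq^{2q}$ tone sequences and $N_T^{2q}(2q)^{4q}$ antenna sequences. Hence

$$\mathbb E|G_2|^{2q}\le\Big(\frac{2R}{KN_T}\Big)^{2q}K^qq^{2q}\,N_T^{2q}(2q)^{4q}=\Big(\frac{8Rq^3}{\sqrt K}\Big)^{2q}. \tag{14}$$

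Take $q=\lceil\log(DN_0)\rceil$. By Markov's inequality, $|G_2|\le8eRq^3/\sqrt K$ holds for all $D^2$ entries, except with probability at most $D^2e^{-2q}\le N_0^{-2}$. Since $D\le N_0^2\le K^{2R}$, both $q$ and $\log(eD)$ are $\lesssim\log K$. Outside the exceptional event, therefore,

$$\mu\log(eD)\lesssim K^{-\beta}\log K+K^{-1/2}\log^4K\lesssim K^{-\gamma},$$

which is (10). ■

*Proof of Lemma 3:* We may assume that $N_0>R$, since otherwise $K\le R$ and the bound $U(f)\le1$ suffices. Write $\Delta_\ell g(m)=g(m+\ell)-g(m)$. Expanding the squared magnitude of a block sum and grouping pairs of indices by their difference gives

$$U(g)^2\le\frac1K+\frac2K\sum_{\ell=1}^{K-1}U(\Delta_\ell g). \tag{15}$$

Apply (15) to $f$ and square $R-2$ more times, each time using the Cauchy–Schwarz inequality and then (15). The result is

$$U(f)^{2^{R-1}}\lesssim\frac1K+\frac1{K^{R-1}}\sum_{1\le\ell_1,\dots,\ell_{R-1}<K}U(\Delta_{\ell_1}\cdots\Delta_{\ell_{R-1}}f). \tag{16}$$

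The polynomial on the right is linear with slope $x=R!\,\alpha n$, where $\alpha$ is the leading coefficient of $f$ and $n=\ell_1\cdots\ell_{R-1}\le K^{R-1}$. No factor of $x$ is divisible by the prime $N_0$. Summing a geometric series thus bounds the corresponding term by $1/(K|\sin(\pi x/N_0)|)$. Over the nonzero residues $x$, these bounds add up to $\lesssim(N_0/K)\log K$, because $\sin\pi y\ge2y$ on $[0,1/2]$.

Each residue $x$ arises from at most $1+K^{R-1}/N_0$ values of $n$. Each $n$ arises from $\lesssim K^{\epsilon_2/4}$ tuples, because $n$ has $O_\eta(n^\eta)$ divisors for every $\eta>0$. (The number of divisors divided by $n^\eta$ is the product of $(\nu+1)\kappa^{-\nu\eta}$ over the prime powers $\kappa^\nu$ exactly dividing $n$. Each factor is bounded in terms of $\eta$, and is at most $1$ once $\kappa\ge2^{1/\eta}$.) By (16) and (11),

$$U(f)^{2^{R-1}}\lesssim\frac1K+K^{\epsilon_2/4}\Big(\frac{N_0}{K^R}+\frac1K\Big)\log K\lesssim K^{-(\epsilon_1-\epsilon_2/2)}.\qquad■$$

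Lemmas 1 and 2 now combine to give the main result.

**Theorem 1.** *In the setting of Sections II–IV, let the channel be $s$-compressible, and suppose that a number $S$ and the design parameters satisfy*

$$N_T\le N_0,\qquad M\ge M_1,\qquad\max\{1,(r/\sigma)^s\}\le S\le c_0K^\gamma. \tag{17}$$

*Then, with probability exceeding*

$$1-2\max\Big\{\big(\pi(1+a)\log P\cdot P^{2a}\big)^{-1/2},\;N_0^{-1}\Big\}, \tag{18}$$

*the matrix $\mathbf X$ is RIP$(2S,0.02)$ and*

$$\|\widehat{\mathbf H}_v-\mathbf H_v\|_F^2\le720\,N_R\,r^s\big(2(1+a)\sigma^2\log P\big)^{1-s/2}. \tag{19}$$

*Proof:* Condition on training signs for which (10) holds, so that $\mu S\log(eD)\le0.01$. The left side of (5) is at most $\mu\|\mathbf v\|_1^2\le2S\mu\|\mathbf v\|_2^2$, which proves the RIP.

Put $u=(1+a)\log P$, so that $\tau^2=2u\sigma^2$. Every column $\mathbf x$ of $\mathbf X$ has $|\,\|\mathbf x\|_2^2-1|\le0.01$. For each column $\mathbf z$ of $\sigma\mathbf Z$, the variable $|\mathbf x^H\mathbf z|^2$ is exponential with mean $\sigma^2\|\mathbf x\|_2^2$, so

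$$\mathbb P\big(|\mathbf x^H\mathbf z|>0.9\tau\big)=e^{-1.62u/\|\mathbf x\|_2^2}\le e^{-1.6u}.$$

There are $P$ pairs $(\mathbf x,\mathbf z)$, and $e^{1.2u}\ge1.2eu>\pi u$. The first condition in (7) therefore holds for all columns, except with probability at most

$$Pe^{-1.6u}=P^{-a}e^{-0.6u}<P^{-a}(\pi u)^{-1/2}.$$

Adding the failure probability of Lemma 2 gives (18).

Finally, $P\ge2$ gives $\tau\ge\sigma$ and hence $\rho\le20S$, so the second condition in (7) also holds. Lemma 1 bounds the squared error in each column by $36\rho\tau^2\le720\,r^s\tau^{2-s}$, and summing over the columns gives (19). ■

It remains to check that the hypotheses of [1] imply (17). Their sparsity level is $S_*\triangleq(r/\sigma)^{1/s}=(\epsilon_{tr}r^2/N_T)^{1/2s}$. For $S_*\ge1$, the thresholds below are exactly those in [1, (26)].

**Corollary 1** ([1, Theorem 1])**.** *Let the channel be $s$-compressible, let $t\in(0,1)$, and put $S=\max\{1,S_*\}$. There is a constant $c=c(N_0,R,\epsilon_1,\epsilon_2)>0$ with the following property. Suppose that $M\ge\max\{M_1,M_2,M_3\}$, where*

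$$M_2\triangleq\Big(\frac{S}{0.15\,t\,c}\Big)^{1/\gamma},\qquad M_3\triangleq\frac{8N_TS^2C_{\max}^2}{0.09(1-t)^2}\log2N_0. \tag{20}$$

*Then, with probability exceeding (18), $\mathbf X$ is RIP$(2\lceil S\rceil,0.3)$ and, with $d\triangleq1/s-1/2$,*

$$\|\widehat{\mathbf H}_v-\mathbf H_v\|_F^2\le1440(1+a)\,N_R\log(N_RN_TL)\Big(\frac{N_T}{\epsilon_{tr}}\,r^{1/d}\Big)^{2d/(2d+1)}. \tag{21}$$

*In the range $M\le N_0$ treated in [1, Lemma 1], one may take $c=c_0$, which does not depend on $N_0$.*

*Proof:* By (9) and (20), $N_TC_{\max}^2\le M\le N_0C_{\max}$. Thus $N_TC_{\max}\le N_0$, which gives both $N_T\le N_0$ and $M\le N_0^2$.

Next, $M\ge M_2$ gives $\lceil S\rceil\le2S\le cM^\gamma$. For $M\le N_0$ and $c=c_0$, the right side equals $c_0K^\gamma$. For unrestricted $M$, take $c=c_0N_0^{-\gamma}$; the right side is then at most $c_0K^\gamma$ because $M/N_0\le K$. Also $S\ge(r/\sigma)^s$, since $s\le1$.

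Theorem 1 therefore applies with $\lceil S\rceil$ in place of $S$. The bound (19) implies (21), because $2(1+a)\log P\ge1$ and $r^s\sigma^{2-s}=(\sigma^2r^{1/d})^{2d/(2d+1)}$. ■

The Frobenius norm dominates the spectral norm, so (21) covers either reading of the norm in [1, (28)]. The constant $c$ is allowed to depend on $N_0$ in [1] as well. Theorem 1 goes further than Corollary 1 in three ways: (i) the condition $M\ge M_3$ is weakened to $N_T\le N_0$, because $N_T$ cancels in (14); (ii) for $r\ge\sigma$, the required sparsity level falls from $(r/\sigma)^{1/s}$ to $(r/\sigma)^s$; and (iii) the factor $\log P$ in the error becomes $(\log P)^{1-s/2}$, with an absolute constant for all $0<s\le1$.

*Remark (sparsity levels below one):* The thresholds in [1] are written with $S_*$ in place of $\max\{1,S_*\}$. This matters only if $r<\sigma$, when every coefficient lies below the noise level. Even then, Theorem 1 applies with $S=1$ for all $M\ge M_1$, provided that $N_0\ge\max\{N_T,c_0^{-R/\gamma}\}$.

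Without any such proviso, the literal statement fails as $r\to0$. Take $N_0=37$, $R=6$, $Q(m)=m^6$, $\epsilon_1=1/2$, $M=2$, $N_T=L=3$, $a=0$, and $\mathbf H_v=\mathbf 0$. Then $M\ge M_1$. With probability $1/16$, the three signs agree on each of the two tones, and some column of $\mathbf X$ has squared norm $3$. On this event, the zero vector is infeasible for each column of $\sigma\mathbf Y$, independently, with probability at least $(9N_R)^{-2/3}$. Hence $\mathbb P(\widehat{\mathbf H}_v\ne\mathbf 0)\ge1/16-o(1)$ as $N_R\to\infty$, whereas the failure probability allowed by (18) tends to $2/37<1/16$. Now fix a large $N_R$ and let $r\to0$. The literal $M_2$, $M_3$, and error bound all tend to zero, while the law of $\widehat{\mathbf H}_v$ stays the same.

## VI. Conclusion

We have derived the guarantee of Shakeri and Bajwa, with the sparsity level taken to be at least one, from a single entrywise bound on the Gram matrix. That bound needs only Weyl differencing and a count of terms. Its spare logarithmic factor makes the truncated channel feasible for the Dantzig selector, so the error can be estimated directly and the RIP plays no part in the recovery argument. As in [1], the training signs are random, and the proof does not cover deterministic training sequences.
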